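# A Short Proof and a Correction of a Criterion for Causal Effect Identification Beyond Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Teh, Sadeghi and Soo gave a graphical criterion under which several candidate causal graphs, not necessarily Markov equivalent, yield the same causal effect. We derive it from the DAG factorisation and the chain rule, by splitting factors in the first of its two cases and merging factors in the second. Read literally, the first case is false, as a Gaussian example on four nodes shows. We prove it under a proviso that is automatic when parent sets are compared node by node. The second case needs no change.

## 1. Introduction

Observational data and background knowledge usually narrow a causal directed acyclic graph (DAG) down to a class of DAGs, described by a maximally oriented partially directed acyclic graph (MPDAG) (Meek, 1995). Perković (2020) determined which causal effects are constant over such a class. Teh et al. (2025, Theorem 3.2) considered several classes at once. Their criterion asks that any two candidate graphs either give the relevant treatments the same parents, or become Markov equivalent after intervening and restricting to the ancestors of the outcome.

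Their proof, the only one we know of, draws on three substantial results: the identification theorem of Perković (2020), the equivalence theorem for chain graphs of Frydenberg (1990), and the theorem that equivalent DAGs are connected by covered edge reversals (Chickering, 1995).

The statement also needs a repair. Let $X_1,Y,\epsilon_1,\epsilon_2$ be independent standard normal variables, and set
$$Z=X_1+Y+\epsilon_1,\qquad X_2=Z+\epsilon_2 .$$
This distribution is compatible with both graphs in Figure 1, since $\mathcal G_1$ is complete and $\mathcal G_2$ generates it.

| Graph | Edges |
|---|---|
| $\mathcal G_1$ | $X_1-X_2,\quad Z\to X_1,\quad Z\to X_2,\quad Z\to Y,\quad X_1\to Y,\quad X_2\to Y$ |
| $\mathcal G_2$ | $X_1\to Z,\quad Y\to Z,\quad Z\to X_2$ |

*Figure 1. The set $\{X_1,X_2\}$ has parent set $\{Z\}$ in both graphs, but its effects on $Y$ differ.*

For the effect of $\{X_1,X_2\}$ on $Y$, this pair meets the criterion as printed (see Example 1). Under $\mathcal G_2$, the interventional mean of $Y$ is $0$. Under $\mathcal G_1$, it is
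$$\int E[Y\mid x_1,x_2,z]\,p(z)\,dz=\int \frac{z-x_1}{2}\,p(z)\,dz=-\frac{x_1}{2}.$$
The literal statement is therefore false. The trouble is that $\mathcal G_2$ has a path from the treatment set to its own parent.

In this work, we exclude such paths and give an elementary proof of the resulting criterion, identification formula included. The only facts taken as given are the basic properties of MPDAGs recalled below.

## 2. Background

Plain capitals denote nodes or variables, and bold capitals denote sets of them. We write $p(\mathbf U\mid\mathbf W)$ for a conditional density, regarded as a function of the values of $\mathbf U\cup\mathbf W$.

### 2.1. Graphs

Graphs have a finite node set $\mathbf V$, and their edges are arrows ($\to$) or undirected ($-$). A path is *semi-directed* if each of its edges is undirected or points forward. A path from $\mathbf X$ is *proper* if it does not return to $\mathbf X$. A *semi-directed cycle* is a closed semi-directed path with at least one arrow, and a *chain graph* is a graph without such cycles.

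The *chain components* of a chain graph $\mathcal G$ are the connected components of its undirected part. They can be listed so that all arrows point forward. We fix such a list and call it the *order of $\mathcal G$*. For $\mathbf U\subseteq\mathbf V$:

- $\mathrm{Pa}_{\mathcal G}(\mathbf U)$ is the set of nodes with an arrow into some node of $\mathbf U$, as in Teh et al. (2025).
- $\mathrm{An}_{\mathcal G}(\mathbf U)$ consists of $\mathbf U$ and the nodes with a directed path to $\mathbf U$.
- $\mathrm{Nd}_{\mathcal G}(\mathbf U)$ is the set of nodes outside $\mathbf U$ that no semi-directed path from $\mathbf U$ reaches.
- $CD_{\mathcal G}(\mathbf U)$ is the partition of $\mathbf U$ into its non-empty intersections with chain components, which we call *blocks*.
- $\mathcal G_{\mathbf U}$ is the subgraph induced by $\mathbf U$.

If $\mathbf K$ is a non-empty subset of a chain component $\boldsymbol\tau$, then $\mathrm{Nd}_{\mathcal G}(\mathbf K)=\mathrm{Nd}_{\mathcal G}(\boldsymbol\tau)$. This set contains all earlier components, and hence all parents of $\boldsymbol\tau$.

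An MPDAG $\mathcal G$ represents the set $[\mathcal G]$ of DAGs in one Markov equivalence class that contain some prescribed arrows. We use two of its properties (Meek, 1995). Each DAG in $[\mathcal G]$ arises by orienting the undirected edges of $\mathcal G$. Also, if $I\to J-L$ in $\mathcal G$, then $I$ and $L$ are adjacent (Meek's first rule). An MPDAG that is a chain graph is called *strictly acyclic*, or an *SA-MPDAG*.

Separation in chain graphs follows Frydenberg (1990). Given three disjoint node sets, keep them and the nodes with a semi-directed path to them. Join any two parents of the same remaining chain component, and drop all directions. The third set *separates* the other two if it meets every path between them in this *moral graph*. Two chain graphs are *Markov equivalent* if they have the same nodes and the same separations.

### 2.2. Causal Effect Identification

A density $p$ is *compatible* with $\mathcal G$ if $p=\prod_{J\in\mathbf V}p(J\mid\mathrm{Pa}_{\mathcal D}(J))$ for every $\mathcal D\in[\mathcal G]$. Intervening on $\mathbf X$ in $\mathcal D$ gives the truncated factorisation (Pearl, 2009)
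$$p^{\mathrm{do}_{\mathcal D}(\mathbf x)}=\prod_{J\notin\mathbf X}p(J\mid\mathrm{Pa}_{\mathcal D}(J))\Big|_{\mathbf X=\mathbf x},$$
whose marginal on $\mathbf Y$ is written $p_{\mathbf Y}^{\mathrm{do}_{\mathcal D}(\mathbf x)}$. For an SA-MPDAG $\mathcal G$, put
$$Q_{\mathcal G}(\mathbf U)=\prod_{\mathbf K\in CD_{\mathcal G}(\mathbf U)}p(\mathbf K\mid\mathrm{Pa}_{\mathcal G}(\mathbf K)).$$

Densities are taken with respect to a product measure, and identities between them hold almost everywhere. Like Teh et al. (2025), we divide by treatment weights $Q_{\mathcal G}(\mathbf A)$ with $\mathbf A\subseteq\mathbf X$. We assume throughout that these denominators are positive (*overlap*). The density $p$ itself may have zeros.

## 3. Results

Let $\mathbb G=\{\mathcal G_1,\dots,\mathcal G_n\}$ be a set of SA-MPDAGs on $\mathbf V$, and let $\mathbf X,\mathbf Y\subseteq\mathbf V$ be disjoint. We shorten the subscript $\mathcal G_i$ to $i$, and set
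$$\mathbf A_i=\mathbf X\cap\mathrm{An}_i(\mathbf Y),\qquad \mathbf S_i=\mathrm{An}_{(\mathcal G_i)_{\mathbf V\setminus\mathbf X}}(\mathbf Y).$$
The next two definitions are those of Teh et al. (2025).

**Definition 3.1 (Simultaneous Identifiability).** The effect of $\mathbf X$ on $\mathbf Y$ is *simultaneously identifiable* if, whenever $p$ is compatible with every member of $\mathbb G$, all DAGs $\mathcal D\in\bigcup_i[\mathcal G_i]$ give the same $p_{\mathbf Y}^{\mathrm{do}_{\mathcal D}(\mathbf x)}$.

**Definition 3.2 (Re-weighted and Marginalised Graph).** To form $RM(\mathcal G_i;\mathbf X,\mathbf Y)$, delete from $\mathcal G_i$ all arrows into $\mathbf A_i$. Then take the subgraph induced by the ancestors of $\mathbf Y$ in the resulting graph.

**Theorem 3.3 (Causal Identification Criterion).** *Suppose that*

1. *no $\mathcal G_i$ has a proper semi-directed path from $\mathbf X$ to $\mathbf Y$ whose first edge is undirected, and*
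2. *each pair $\mathcal G_i,\mathcal G_j$ satisfies (a) or (b):*

   *(a) Every $\mathbf K\in CD_i(\mathbf A_i)$ has $\mathrm{Pa}_i(\mathbf K)=\mathrm{Pa}_j(\mathbf K)$, and*
   $$\mathcal G_j\text{ has no semi-directed path from }\mathbf K\text{ to this parent set.}\tag{$*$}$$
   *The same holds with $i$ and $j$ exchanged.*

   *(b) $RM(\mathcal G_i;\mathbf X,\mathbf Y)$ is Markov equivalent to $RM(\mathcal G_j;\mathbf X,\mathbf Y)$.*

*Then the effect of $\mathbf X$ on $\mathbf Y$ is simultaneously identifiable. For every $p$ compatible with all members of $\mathbb G$, every $\mathcal D\in\bigcup_j[\mathcal G_j]$ and every $i$,*
$$p_{\mathbf Y}^{\mathrm{do}_{\mathcal D}(\mathbf x)}=\int Q_i(\mathbf S_i)\big|_{\mathbf X=\mathbf x}\;d\mathbf b,\qquad\text{where }\mathbf B=\mathbf S_i\setminus\mathbf Y.\tag{1}$$

Apart from $(*)$, this is Theorem 3.2 of Teh et al. (2025). Figure 1 shows that $(*)$ cannot simply be omitted.

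The proviso costs nothing when the nodes of $\mathbf K$ all have the same parents in $\mathcal G_j$, because a path violating it would close a semi-directed cycle. Theorem 3.3 therefore gives the original statement in full in each of the following situations:

- Equality of parents is read node by node.
- There is a single treatment, or the candidates are DAGs.
- Each block $\mathbf K$ lies in one chain component of $\mathcal G_j$.

The last property is what the original proof tacitly uses when it moves a weight from one graph's denominator to the other's.

Our proof, in Appendix A, writes the effect as a marginal of both $p/Q_i(\mathbf A_i\cup\mathbf A_j)$ and $Q_i(\mathbf S_i)$. Under 2a, we *split* the blocks of treatments until the two graphs give the same factors. Under 2b, we *merge* the blocks of $\mathbf S_i$ until they do. Both operations are the chain rule.

### 3.1. Examples

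*Example 1 (Splitting under condition 2a).* In Figure 1, the only undirected edge joins two treatments, so condition 1 holds. The set $\mathbf A_2$ is empty, and $\mathbf A_1=\{X_1,X_2\}$ is a single block with parent set $\{Z\}$ in both graphs. Thus all of 2a holds except $(*)$, which fails because of $X_1\to Z$.

Reversing or deleting that arrow restores $(*)$. For densities compatible with the new pair, the weight $p(x_1,x_2\mid z)$ of $\mathcal G_1$ splits as $p(x_1\mid z)p(x_2\mid z)$ or as $p(x_1)p(x_2\mid z)$, respectively. In each case this is the weight of the second graph.

*Example 2 (Merging under condition 2b).* Let both graphs have arrows into $Y$ from $2$, $3$ and $X$. In addition, let $\mathcal G_1$ have arrows from $1$ to each of $2,3,4$, together with $2-4-3$ and $4\to X$. Let $\mathcal G_2$ have $2\to1\to3$ and $X\to4$.

The two $RM$ graphs omit node $4$. They differ only in having $2\leftarrow1\to3$ or $2\to1\to3$, so 2b holds. On $\{1,2,3\}$, the factors of the two formulas merge into the same density:
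$$p(v_1)\,p(v_2,v_3\mid v_1)=p(v_1,v_2,v_3)=p(v_2)\,p(v_1\mid v_2)\,p(v_3\mid v_1).$$
Note that $\{2,3\}$ is a block in $\mathcal G_1$ but is not a chain component of its $RM$ graph. For this reason we merge the blocks of the original graphs.

## 4. Discussion and Future Directions

### 4.1. Relation to Earlier Work

The original proof imports Perković's formula, whose proof uses do-calculus, and converts it into a re-weighting formula through the chain graph Markov property. For 2b, it shows that each $RM$ graph is equivalent to a DAG, and connects the two DAGs by covered edge reversals. Here one marginalisation gives both formulas, and 2b is settled by a single regrouping of factors. Of Frydenberg's theorem we need only a part of the easy direction, which we prove.

The statements of our three lemmas are essentially known:

- Lemma A.1 combines the restrictive property of MPDAGs (Guo & Perković, 2022) with the usual factorisation over chain components (Frydenberg, 1990; Perković, 2020).
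- Lemma A.2 combines Perković's formula for SA-MPDAGs with the re-weighting formula of Teh et al. (2025, Proposition A.6). The idea of passing to a common denominator under 2a is also theirs.
- Lemma A.3 is due to Frydenberg (1990).

Our merging step is close in spirit to two earlier constructions. Andersson et al. (1997) undirect the edges on which equivalent DAGs disagree, and Studený et al. (2009) study the merging of components in equivalent chain graphs. Whether a formula from one graph stays valid in another has also been studied for parent adjustment (Peters & Bühlmann, 2015) and for do-calculus derivations (Tikka, 2026).

### 4.2. The Hypotheses

The splitting argument uses 2a only through the inclusions
$$\mathrm{Pa}_i(J)\cup\mathrm{Pa}_j(J)\subseteq\mathrm{Nd}_i(J)\cap\mathrm{Nd}_j(J)\qquad\text{for all }J\in\mathbf A_i\cup\mathbf A_j.\tag{2}$$
Theorem 3.3 thus remains true with (2) in place of 2a, and equality of parent sets is not needed.

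Some overlap assumption is unavoidable. If $Z=X=Y$ is a fair coin, the DAGs $Z\to X\to Y$ and $X\leftarrow Z\to Y$ are both compatible and satisfy conditions 1 and 2a. Yet setting $X$ fixes $Y$ in the first and leaves it random in the second.

### 4.3. Generalising to MPDAGs

We use strict acyclicity to ensure that all nodes of a chain component have the same parents, and that no component meets both $\mathbf X$ and $\mathbf S_i$. Both properties can fail for general MPDAGs, which we do not treat.

## A. Proofs

In the first two lemmas, $\mathcal G$ is an SA-MPDAG, $\mathcal D\in[\mathcal G]$, and $p$ is compatible with $\mathcal G$. Omitted subscripts refer to $\mathcal G$.

**Lemma A.1.** *Let $\boldsymbol\tau$ be a chain component of $\mathcal G$.*

*(i) All nodes of $\boldsymbol\tau$ have the same parents.*

*(ii) $\prod_{J\in\boldsymbol\tau}p(J\mid\mathrm{Pa}_{\mathcal D}(J))=p(\boldsymbol\tau\mid\mathrm{Pa}(\boldsymbol\tau))$.*

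*(iii) If $\emptyset\ne\mathbf K\subseteq\boldsymbol\tau$ and $\mathrm{Pa}(\mathbf K)\subseteq\mathbf W\subseteq\mathrm{Nd}(\mathbf K)$, then $p(\mathbf K\mid\mathbf W)=p(\mathbf K\mid\mathrm{Pa}(\mathbf K))$.*

*Proof.* If $I\to J-L$, then $I$ and $L$ are adjacent, and any edge other than $I\to L$ would close a semi-directed cycle. This gives (i).

Let $\mathbf N=\mathrm{Nd}(\boldsymbol\tau)$. Both $\mathbf N$ and $\mathbf N\cup\boldsymbol\tau$ are closed under taking parents in $\mathcal D$, so the density of each is the product of its own DAG factors. Dividing shows that $p(\boldsymbol\tau\mid\mathbf N)$ is the product in (ii). That product depends on $\mathbf N$ only through $\mathrm{Pa}(\boldsymbol\tau)$, which gives (ii) and, by marginalising, (iii). ∎

**Lemma A.2.** *Let $\mathcal G$ satisfy condition 1, let $\mathbf S=\mathrm{An}_{\mathcal G_{\mathbf V\setminus\mathbf X}}(\mathbf Y)$, and let $\mathbf X\cap\mathrm{An}(\mathbf Y)\subseteq\mathbf A\subseteq\mathbf X$. Then no chain component meets both $\mathbf X$ and $\mathbf S$. Moreover, with $\mathbf A$ held at its values in $\mathbf x$, both $p^{\mathrm{do}_{\mathcal D}(\mathbf x)}$ and $p/Q(\mathbf A)$ are densities whose marginal on $\mathbf S$ is $Q(\mathbf S)$.*

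*Proof.* A shortest undirected path from $\mathbf X$ to $\mathbf S$, continued by a directed path within $\mathbf S$ to $\mathbf Y$, would violate condition 1. So the union $\mathbf T$ of the components meeting $\mathbf S$ avoids $\mathbf X$. By Lemma A.1(i),
$$\mathrm{Pa}(\mathbf T)=\mathrm{Pa}(\mathbf S)\subseteq\mathbf S\cup\mathbf A.\tag{3}$$

By Lemma A.1(ii), the two functions are products over the chain components $\boldsymbol\tau$ of
$$\prod_{J\in\boldsymbol\tau\setminus\mathbf X}p(J\mid\mathrm{Pa}_{\mathcal D}(J))\qquad\text{and}\qquad p\big(\boldsymbol\tau\setminus\mathbf A\mid(\boldsymbol\tau\cap\mathbf A)\cup\mathrm{Pa}(\boldsymbol\tau)\big),$$
respectively. Each factor is a density in the free variables of $\boldsymbol\tau$. For $\boldsymbol\tau\subseteq\mathbf T$, both factors equal $p(\boldsymbol\tau\mid\mathrm{Pa}(\boldsymbol\tau))$.

Integrate out the components outside $\mathbf T$, from last to first. By (3), their free variables do not occur in the factors of $\mathbf T$, so what remains is $Q(\mathbf T)$. By (3) again, no factor of $Q(\mathbf T)$ conditions on a node of $\mathbf T\setminus\mathbf S$. Integrating out these nodes leaves $Q(\mathbf S)$. ∎

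**Lemma A.3.** *Markov equivalent chain graphs $\mathcal H_1,\mathcal H_2$ have the same adjacencies, and the same colliders $I\to J\leftarrow L$ with $I,L$ non-adjacent.*

*Proof.* Let $I,L$ be non-adjacent in $\mathcal H_1$, and let $\mathbf Z$ consist of the other nodes with a semi-directed path to $I$ or $L$ there. A component with both $I$ and $L$ as parents lies outside $\mathbf Z\cup\{I,L\}$, as there are no semi-directed cycles. So $\mathbf Z$ separates $I$ from $L$ in $\mathcal H_1$, hence in $\mathcal H_2$, and they are non-adjacent in $\mathcal H_2$. By symmetry, the adjacencies agree.

If also $I\to J\leftarrow L$ in $\mathcal H_1$, then $J\notin\mathbf Z$. Were this not a collider in $\mathcal H_2$, the moral graph for $\mathcal H_2$ would retain $J$, and the path $I,J,L$ would avoid $\mathbf Z$. ∎

*Proof of Theorem 3.3.* By Lemma A.2, formula (1) holds for every $\mathcal D\in[\mathcal G_i]$. It remains to compare two candidates, say $\mathcal G_1$ and $\mathcal G_2$. Put $\mathbf A=\mathbf A_1\cup\mathbf A_2$. By the same lemma, it suffices to show either that $Q_1(\mathbf A)=Q_2(\mathbf A)$, or that $\mathbf S_1=\mathbf S_2$ and $Q_1(\mathbf S_1)=Q_2(\mathbf S_2)$.

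We need only compare these where the variables involved have positive density. Elsewhere $p/Q_i(\mathbf A)$ and its marginal $Q_i(\mathbf S_i)$ vanish.

**Condition 2a: splitting.** First we check (2). Let $\{i,j\}=\{1,2\}$ and $J\in\mathbf K\in CD_i(\mathbf A_i)$. Then
$$\mathrm{Pa}_j(J)\subseteq\mathrm{Pa}_j(\mathbf K)=\mathrm{Pa}_i(\mathbf K)=\mathrm{Pa}_i(J).$$
The last set lies in $\mathrm{Nd}_i(J)$, and by $(*)$ also in $\mathrm{Nd}_j(J)$.

Call a non-empty intersection of a block of $CD_1(\mathbf A)$ with a block of $CD_2(\mathbf A)$ a *cell*. For a cell $\mathbf C$, write $\mathbf P_i=\mathrm{Pa}_i(\mathbf C)$. By (2) and Lemma A.1(iii), applied in each graph,
$$f_{\mathbf C}:=p(\mathbf C\mid\mathbf P_1\cup\mathbf P_2)=p(\mathbf C\mid\mathbf P_1)=p(\mathbf C\mid\mathbf P_2).$$

Fix $\mathbf K\in CD_1(\mathbf A)$. Its cells all have $\mathbf P_1=\mathrm{Pa}_1(\mathbf K)$, and they lie in distinct components of $\mathcal G_2$. List them in the order of $\mathcal G_2$, and let $\mathbf E$ be the union of those before $\mathbf C$. Lemma A.1(iii) in $\mathcal G_2$ gives $p(\mathbf C\mid\mathbf E\cup\mathbf P_1\cup\mathbf P_2)=f_{\mathbf C}$. Since $f_{\mathbf C}$ is a function of $\mathbf C\cup\mathbf P_1$ alone, also $p(\mathbf C\mid\mathbf E\cup\mathbf P_1)=f_{\mathbf C}$. The chain rule now yields
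$$p(\mathbf K\mid\mathrm{Pa}_1(\mathbf K))=\prod_{\mathbf C\subseteq\mathbf K}f_{\mathbf C}.$$
Thus $Q_1(\mathbf A)$ is the product of $f_{\mathbf C}$ over all cells. By symmetry, so is $Q_2(\mathbf A)$.

**Condition 2b: merging.** Let $\mathcal H_i=RM(\mathcal G_i;\mathbf X,\mathbf Y)$. Once the arrows into $\mathbf A_i$ are deleted, a directed path to $\mathbf Y$ can meet $\mathbf X$ only at its first node. So $\mathcal H_i$ has node set $\mathbf S_i\cup(\mathbf X\cap\mathrm{Pa}_i(\mathbf S_i))$, and equivalence gives $\mathbf S_1=\mathbf S_2=:\mathbf S$. The graph $\mathcal H_i$ keeps all edges of $\mathcal G_i$ within $\mathbf S$ and all arrows into $\mathbf S$. Its edges between $\mathbf X$ and $\mathbf S$ all point into $\mathbf S$, because Lemma A.2 excludes undirected ones.

Call two nodes of $\mathbf S$ *linked* if they share a chain component in $\mathcal G_1$ or in $\mathcal G_2$, or if the two graphs join them by opposite arrows. Let $\mathbf M$ be a class of the equivalence relation generated by links. The adjacencies of $\mathcal H_1$ and $\mathcal H_2$ agree by Lemma A.3, so
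$$\text{an edge with exactly one end in }\mathbf M\text{ is the same arrow in }\mathcal H_1\text{ and }\mathcal H_2.\tag{4}$$
In particular, $\mathbf P=\mathrm{Pa}_i(\mathbf M)\setminus\mathbf M$ does not depend on $i$.

We claim that each $I\in\mathbf P$ is a parent of every node of $\mathbf M$ in both graphs. Suppose that $I\to J$ with $J\in\mathbf M$, and that $L$ is linked to $J$. By (4), it is enough to find $I\to L$ in one graph.

- If $J$ and $L$ share a chain component in either graph, Lemma A.1(i) provides this arrow.
- Otherwise, one graph has $I\to J\leftarrow L$ and the other has $I\to J\to L$. Then $I$ and $L$ are adjacent by Lemma A.3, and strict acyclicity of the latter graph forces $I\to L$.

This proves the claim.

List the blocks $\mathbf K_1,\dots,\mathbf K_r$ of $CD_i(\mathbf M)$ in the order of $\mathcal G_i$, and put $\mathbf W_t=\mathbf P\cup\mathbf K_1\cup\dots\cup\mathbf K_{t-1}$. Then $\mathrm{Pa}_i(\mathbf K_t)\subseteq\mathbf W_t$, and the claim gives $\mathbf W_t\subseteq\mathrm{Nd}_i(\mathbf K_t)$. By Lemma A.1(iii) and the chain rule,
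$$Q_i(\mathbf M)=\prod_{t=1}^r p(\mathbf K_t\mid\mathbf W_t)=p(\mathbf M\mid\mathbf P),$$
which does not depend on $i$. Every block of $CD_i(\mathbf S)$ lies in a single class, so multiplying over the classes gives $Q_1(\mathbf S)=Q_2(\mathbf S)$. ∎
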